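\documentclass[a4paper,12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=26mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\fA}{\mathfrak{A}}
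\newcommand{\fH}{\mathfrak{H}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\jp}[1]{\langle #1\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title[Relative error of EM schemes for stable SDE]
{Relative error on rare events of the Euler--Maruyama schemes with decreasing step-sizes for stable SDE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\nu$ be the invariant measure of
\[
\mathrm{d}X_t=b(X_t)\dif t+A\dif Z_t,
\]
where $Z$ is a rotationally invariant $\alpha$-stable process in $\R^d$, $1<\alpha<2$, and $b$ is a dissipative drift which is regular at infinity. Let $(Y_n)$ be the Euler--Maruyama scheme with steps $\gamma_n\downarrow0$ and stable or Pareto innovations. We ask over which classes of events $E$ the ratio $\PP(Y_n\in E)/\nu(E)$ tends to one uniformly, however small $\nu(E)$ is.

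Over the complements of convex sets, the convergence is uniform for every such drift. Over all Borel sets, it is uniform if and only if an exponent $\chi$ of the flow of $b$ is negative. When $b(y)$ behaves like $-Hy$ at infinity, this condition reads
\[
\tr H<(d+\alpha)\min\{\operatorname{Re}\lambda:\ \lambda\text{ an eigenvalue of }H\}.
\]
The uniform relative error is then of order $\gamma_n$ for stable innovations and $\gamma_n^{(2-\alpha)/\alpha}$ for Pareto innovations, and both rates are optimal. Far enough in the tail, the Pareto scheme also has relative error of order $\gamma_n$.
\end{abstract}

\maketitle

\section{Introduction and Main results}

This paper concerns the stochastic differential equation (SDE)
\begin{equation}\label{e:SDE}
\mathrm{d}X_t=b(X_t)\dif t+A\dif Z_t,\qquad X_0=x\in\R^d .
\end{equation}
Here $A$ is a positive definite matrix and $Z$ is the L\'evy process with $\E e^{i\langle u,Z_t\rangle}=e^{-t|u|^\alpha}$, $\alpha\in(1,2)$. We write $d_\alpha|z|^{-d-\alpha}$ for its L\'evy density. The drift satisfies Assumption \ref{a:b} below, so that there is a unique invariant probability measure $\nu$ \cite{LW}.

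Given steps $(\gamma_n)_{n\ge1}$, put $t_n=\gamma_1+\dots+\gamma_n$. The Euler--Maruyama (EM) scheme is
\begin{equation}\label{e:EM}
Y_0=x,\qquad Y_n=Y_{n-1}+\gamma_nb(Y_{n-1})+\gamma_n^{1/\alpha}A\xi_n .
\end{equation}
We treat both choices of i.i.d.\ innovations studied by Chen, Jin, Xiao and Xu \cite{CJXX}, and attach an exponent $\theta$ to each.
\begin{itemize}
\item[(S)] \emph{Stable scheme:} $\xi_n$ has the law of $Z_1$, and $\theta=1$.
\item[(P)] \emph{Pareto scheme:} $\xi_n$ has density $d_\alpha|z|^{-d-\alpha}1_{\{|z|>1/\beta\}}$, where $\beta$ makes the total mass one, and $\theta=\frac{2-\alpha}{\alpha}$.
\end{itemize}
Denote the densities of $Y_n$ and $\nu$ by $p_n$ and $p$. Our main object is the worst relative error
\begin{equation}\label{e:En}
\cE_n=\sup_{E:\,\nu(E)>0}\Big|\frac{\PP(Y_n\in E)}{\nu(E)}-1\Big|=\esssup_{y\in\R^d}\Big|\frac{p_n(y)}{p(y)}-1\Big| .
\end{equation}

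\subsection{Motivations and related work}
The long time error of (S) and (P) was estimated in \cite{CDSX} for constant steps. Decreasing steps were treated in \cite{CJXX}, after the work \cite{PP} on Brownian noise. For smooth drifts, the Wasserstein-1 rates in \cite{CJXX} are $\gamma_n^{1-\varepsilon}$ for (S) and $\gamma_n^{(2-\alpha)/\alpha}$ for (P). Wasserstein bounds for multiplicative noise and H\"older coefficients are given in \cite{CXZZ}.

Bounds of this kind give no relative accuracy for events that are much rarer than the error. Yet rare large values are the reason for modelling with stable noise, and the Pareto innovations are chosen because they have the right tail. It is therefore natural to ask whether the schemes give such events the right probability. With Brownian noise this cannot be expected uniformly. Already for $b(y)=-y$ one compares Gaussian laws with different variances, and the ratio of their tails degenerates. We show that the answer is different for stable noise, and that it depends on the geometry of the drift.

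The closest results we know are of three kinds. First, the density error of the EM scheme has been bounded pointwise by a stable kernel in \cite{KM,FJM,FM}. These bounds are for a fixed time horizon, stable increments, and bounded or integrable drifts. Second, the fractional Fokker--Planck equation with a confining drift is known to converge to equilibrium in weighted Lebesgue spaces \cite{Tr,La}. No discretisation is involved there. Third, relative tail asymptotics for constant step stochastic gradient descent were recently obtained in \cite{LLWW}, for dilations of a fixed set in a small noise limit, and the order of the extreme quantiles of stable generative models was found in \cite{HB}. We are not aware of an earlier bound on \eqref{e:En}, or of a criterion for its convergence to zero.

Several ideas in the proofs are borrowed. The weak error is estimated by the telescoping argument of \cite{PP,CDSX,CJXX}. We split the transition operator into a contracting and a regularising part, a discrete form of the method of \cite{GMM}, used for fractional diffusion in \cite{Tr,La}. Regularity at infinity comes from the classical device of commuting with linear vector fields, together with the heat kernel bounds of \cite{MZ}. The necessity of our criterion ends with Datko's argument \cite{Da}. The obstruction behind it is related to the known fact that an anisotropic stable density may decay more slowly than $|y|^{-d-\alpha}$ in exceptional directions \cite{Wa}.

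\subsection{Notations}
Put $\jp y=(1+|y|^2)^{1/2}$ and $w(y)=\jp y^{-d-\alpha}$. We write $f\asymp g$ if $f/g$ is bounded above and below by positive constants. For $m\in\mathbb Z$, let $\cS^m$ be the class of smooth scalar, vector or matrix valued functions $a$ such that
\[
|\nabla^la(y)|\le C_l\jp y^{m-l}\qquad\text{for all }l\ge0 .
\]
Let $\cD$ be the class of smooth functions $f$ with $|\nabla^lf|\le C_lw$ for all $l\ge 0$. For a vector field $a$ and a diffeomorphism $\Psi$, put
\[
D_af=\dv(af),\qquad \Psi_\#f=(f/|\det\nabla\Psi|)\circ\Psi^{-1}.
\]
The L\'evy density of $AZ$ is denoted by $j$, so that $j(z)\asymp|z|^{-d-\alpha}$. A \emph{kernel} is an even function $k$ which is smooth outside the origin and homogeneous of degree $-d-\alpha$. We set
\[
\Delta_zf(y)=f(y+z)+f(y-z)-2f(y),\qquad \cJ_kf=\frac12\int\Delta_zf\,k(z)\dif z,\qquad \cJ=\cJ_j .
\]
The semigroup of \eqref{e:SDE} is $P_t$, and its Fokker--Planck operator is $\cA=\cJ-D_b$. The flow of $\dot y=b(y)$ is $(\Phi_t)_{t\in\R}$.

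\subsection{Assumptions and main results}

\begin{assumption}\label{a:b}
The drift $b$ belongs to $\cS^1$, and for some $c_0>0$ and $K\ge0$,
\[
\langle y-z,b(y)-b(z)\rangle\le-c_0|y-z|^2+K,\qquad y,z\in\R^d .
\]
\end{assumption}

Let $L$ be the Lipschitz constant of $b$, and $\bar\gamma=\min\{1,1/(2L)\}$.

\begin{assumption}\label{a:step}
The sequence $(\gamma_n)$ decreases to $0$, $\gamma_1\le\bar\gamma$, $\sum_n\gamma_n=\infty$, and
\[
\omega:=\limsup_{n\to\infty}\frac{\gamma_{n}-\gamma_{n+1}}{\gamma_{n+1}^2}<\infty .
\]
\end{assumption}

In the three theorems below, both assumptions are in force and $(Y_n)$ is either scheme. They hold with constants $\rho>0$ and $\delta\in(0,\theta]$ that depend only on $b$, $A$ and $\alpha$. The constant $C$ may depend on $x$ and the step sequence as well. The condition $\omega<\rho$ is met by $\gamma_n=\gamma_1n^{-a}$ for every $a\in(0,1)$, and by $\gamma_n=c/(n+n_0)$ for $c>1/\rho$.

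The first theorem controls the whole law beyond every threshold.

\begin{theorem}\label{t:tail}
If $\omega<\rho$, then for all $n\ge1$ and $R\ge0$,
\begin{equation}\label{e:tail}
\int_{|y|\ge R}|p_n-p|\dif y\le C\gamma_n^\delta\,\nu(|y|\ge R).
\end{equation}
Moreover, for all $n\ge 1$ and every nonempty Borel set $E$ whose complement is convex,
\begin{equation}\label{e:convex}
\Big|\frac{\PP(Y_n\in E)}{\nu(E)}-1\Big|\le C\gamma_n^\delta .
\end{equation}
\end{theorem}

For arbitrary sets we need the function $\mu\in\cS^0$ and the quantity $J_t$ given by
\begin{equation}\label{e:J}
\begin{gathered}
\mu(y)=-\dv b(y)+(d+\alpha)\frac{\langle b(y),y\rangle}{\jp y^2},\\
J_t(y)=\exp\Big(\int_0^t\mu(\Phi_{-s}y)\dif s\Big)=\frac{w(\Phi_{-t}y)}{w(y)}\exp\Big(-\int_0^t\dv b(\Phi_{-s}y)\dif s\Big).
\end{gathered}
\end{equation}
Thus $J_t=(\Phi_t)_\#w/w$. It measures how much the large jumps made $t$ units of time ago contribute to the present density at $y$. The function $\sigma(t)=\limsup_{|y|\to\infty}\log J_t(y)$ is subadditive and $|\sigma(t)|\le t\|\mu\|_\infty$. Hence we may define
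\[
\chi=\lim_{t\to\infty}\frac{\sigma(t)}t=\inf_{t>0}\frac{\sigma(t)}t .
\]

\begin{theorem}\label{t:all}
\begin{itemize}
\item[(i)] If $\chi<0$ and $\omega<\rho$, then $p\asymp w$ and $\cE_n\le C\gamma_n^\delta$ for all $n\ge1$.
\item[(ii)] If $\chi\ge0$, then $\inf_E\PP(Y_n\in E)/\nu(E)=0$, and so $\cE_n\ge1$, for every $n\ge1$.
\end{itemize}
\end{theorem}

We call $b$ \emph{asymptotically linear} if $b(y)+Hy\in\cS^0$ for some matrix $H$. We then write $\lambda_H$ for the smallest real part of an eigenvalue of $H$. Such a drift may have any number of wells.

\begin{theorem}\label{t:sharp}
If $d=1$, then $\chi<0$. If $b$ is asymptotically linear, then $\chi=\tr H-(d+\alpha)\lambda_H$. In both cases:
\begin{itemize}
\item[(i)] Theorems \ref{t:tail} and \ref{t:all} hold with $\delta=\theta$.
\item[(ii)] If $\chi<0$ and $\omega<\rho$, there is $\varepsilon>0$ such that the Pareto scheme satisfies
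\begin{equation}\label{e:far}
\Big|\frac{p_n(y)}{p(y)}-1\Big|\le C\Big(\gamma_n+\gamma_n^{\frac{2-\alpha}\alpha}\jp y^{-\varepsilon}\Big),\qquad n\ge1,\ y\in\R^d .
\end{equation}
\end{itemize}
\end{theorem}

\begin{remark}
(i) For $b(y_1,y_2)=-(y_1,\lambda y_2)$ with $\lambda\ge1$ and $\omega<\rho$, we find that $\cE_n\to0$ if and only if $\lambda<1+\alpha$. So the failure occurs for well conditioned quadratic potentials.

(ii) The rates in Theorem \ref{t:sharp}(i), and the term $\gamma_n$ in \eqref{e:far}, are attained for $b(y)=-y$; see Lemma \ref{l:OU}. For general nonlinear drifts with $d\ge2$ we do not know the best $\delta$. We do not track the dependence of the constants on $d$.

(iii) The failure for $\chi>0$ is not only an effect of stopping at a finite time. By Lemma \ref{l:super}, the scheme can overestimate probabilities by an unbounded factor even in comparison with $X_{t_n}$.

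(iv) The condition $b\in\cS^1$ asks more than the bounded derivatives assumed in \cite{CJXX}. Lemma \ref{l:sin} shows that bounded derivatives are not enough for $\cE_n\to0$, even when $d=1$.
\end{remark}

In Section \ref{s:proof} we state six lemmas and deduce the theorems from them. The lemmas are proved in Section \ref{s:lemmas}. Appendix \ref{s:app} contains the lower bounds.

\section{Proof of Theorems \ref{t:tail}, \ref{t:all} and \ref{t:sharp}}\label{s:proof}

For $0<\gamma\le\bar\gamma$, the map $F_\gamma(y)=y+\gamma b(y)$ is a diffeomorphism. Let $g_\gamma$ be the density of $\gamma^{1/\alpha}A\xi_1$. For both schemes it is even and bounded, and
\begin{equation}\label{e:g}
g_\gamma(z)\le C\gamma|z|^{-d-\alpha}\ \text{ for all }z,\qquad g_\gamma(z)\ge c\gamma|z|^{-d-\alpha}\ \text{ for }|z|\ge C\gamma^{1/\alpha}.
\end{equation}
For (P) we have exactly $g_\gamma(z)=\gamma j(z)1_{\{|A^{-1}z|>\gamma^{1/\alpha}/\beta\}}$. One step acts on test functions and on densities by
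\[
Q_\gamma h=(g_\gamma*h)\circ F_\gamma,\qquad T_\gamma f=g_\gamma*(F_\gamma)_\#f .
\]
Thus $p_1=g_{\gamma_1}(\cdot-F_{\gamma_1}x)$ and $p_n=T_{\gamma_n}p_{n-1}$.

The letter $N$ stands for either of the norms
\[
\|f\|_w=\esssup\frac{|f|}w,\qquad \|f\|_*=\sup_{R\ge0}\,(1+R)^\alpha\int_{|y|\ge R}|f|\dif y ,
\]
and $N_m(f)=\sum_{l\le m}N(|\nabla^lf|)$. We call $N$ \emph{admissible} if $N=\|\cdot\|_*$, or if $N=\|\cdot\|_w$ and $\chi<0$. Both norms are monotone in $|f|$ and lower semicontinuous under convergence in distributions. They satisfy
\begin{equation}\label{e:N}
\int\jp y|f|\dif y\le C\|f\|_*\le C'\|f\|_w,\qquad N(w*|f|)+N(f\circ\Psi)\le CN(f).
\end{equation}
Here $\Psi$ is a bi-Lipschitz map, and $C$ depends on it only through bounds for $|\Psi(0)|$ and the two Lipschitz constants. The first inequality uses $\alpha>1$. The convolution bound follows because $|u+z|\ge R$ forces $|u|\ge R/2$ or $|z|\ge R/2$.

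Splitting integrals at $|z|=1$, we deduce that $N(g*f)\le C'N(f)$ whenever $\int|g|\le C$ and $|g|\le Cw$ outside the unit ball. With Taylor's formula on $|z|\le1$, we get in the same way
\begin{equation}\label{e:NJ}
N_m(\cJ_kf)\le CN_{m+2}(f),\qquad N(g_\gamma*f-f)\le C\gamma N_2(f).
\end{equation}
In particular $T_\gamma$ is bounded for both norms, and $\|p_n\|_w<\infty$ for each $n$.

We also need a weaker and a stronger norm. The weaker one is
\[
[f]=\sup\Big\{\Big|\int hf\dif y\Big|:\ h\in C^2,\ |h|,|\nabla h|,|\nabla^2h|\le1\Big\}.
\]
For a matrix $M$, put $V_Mf(y)=\dv(My\,f(y))$. For a linear space $\fM$ of matrices with a fixed basis $(M_i)$, write $V_i=V_{M_i}$ and
\[
N^{\fM}(f)=N_4(f)+\sum_iN_2(V_if)+\sum_{i,l}N(V_iV_lf).
\]
We use the space $\fA$ of all matrices and, when $b$ is asymptotically linear, the space $\fH$ of polynomials in $H$.

\subsection{Auxiliary propositions and lemmas}
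Below, $\kappa,\gamma_*>0$ depend only on $b$, $A$ and $\alpha$. Each statement remains true when they are decreased, so we use the same two constants throughout.

The first lemma bounds the error of one step.

\begin{lemma}\label{l:cons}
Let $\fM=\fA$, or let $b$ be asymptotically linear and $\fM=\fH$. For $f\in C_b^\infty$ and $\gamma\le\bar\gamma$,
\[
N(T_\gamma f-f-\gamma\cA f)\le C\gamma^{1+\theta}N^{\fM}(f).
\]
\end{lemma}

The second one computes $\chi$ and turns the condition $\chi<0$ into a weight.

\begin{lemma}\label{l:weight}
{\rm(i)} If $d=1$, then $\chi<0$. If $b$ is asymptotically linear, then $\chi=\tr H-(d+\alpha)\lambda_H$.

{\rm(ii)} Let $\chi<0$. There is $\varphi\in\cS^0$ such that, for all $\ell\ge1$ and $\varepsilon\in[0,1]$, the function $v=v_{\ell,\varepsilon}=e^{\varphi}(\ell^2+|y|^2)^{-(d+\alpha+\varepsilon)/2}$ satisfies
\[
\limsup_{|y|\to\infty}\frac{-D_bv}{v}\le-4\kappa,\qquad |(F_\gamma)_\#v-v+\gamma D_bv|\le C_\ell\gamma^2v\quad(\gamma\le\bar\gamma).
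\]
\end{lemma}

The next inequality is the main tool. It lets the weak error control the error in the norm $N$.

\begin{lemma}\label{l:stab}
If $N$ is admissible, there is an equivalent norm $\widehat N$ such that
\[
\widehat N(T_\gamma f)\le(1-\kappa\gamma)\widehat N(f)+C\gamma[f]\qquad\text{whenever }\gamma\le\gamma_*\text{ and }N(f)<\infty .
\]
\end{lemma}

\begin{lemma}\label{l:weak}
Let $|h|,|\nabla h|,|\nabla^2h|\le1$. For any steps in $(0,\bar\gamma]$,
\[
|P_th(x)-\nu(h)|\le C\jp xe^{-\kappa t},\qquad
|\E h(Y_n)-P_{t_n}h(x)|\le C\jp x\sum_{i=1}^n\gamma_i^{1+\theta}e^{-\kappa(t_n-t_i)} .
\]
Here $C$ does not depend on $x$, and depends on the steps only through the number of those exceeding $\gamma_*$.
\end{lemma}

In general we cannot apply Lemma \ref{l:cons} to $p$ itself, so we also provide approximate equilibria.

\begin{lemma}\label{l:eq}
We have $p\in C_b^\infty$, $p\ge cw$ and $\cA p=0$. Let $N$ be admissible.
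\begin{itemize}
\item[(i)] There are $\Lambda>0$ and functions $q_t\in\cD$, $t\ge0$, such that
\[
N_2(q_t-p)+N(\cA q_t)\le Ce^{-\kappa t},\qquad N^{\fA}(q_t)\le Ce^{\Lambda t}.
\]
\item[(ii)] If $b$ is asymptotically linear, then $N^{\fH}(p)<\infty$. If $d=1$, then $N^{\fA}(p)<\infty$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{l:nec}
If $\|p\|_w<\infty$, then $\chi<0$.
\end{lemma}

We now take $\rho=\kappa$ and combine these estimates.

\begin{proposition}\label{p:main}
Let $N$ be admissible and $\omega<\rho$. Then $N(p_n-p)\le C\gamma_n^\delta$ with $\delta=\theta\kappa/(\kappa+\Lambda)$. If $d=1$ or $b$ is asymptotically linear, this holds with $\delta=\theta$.
\end{proposition}

\begin{proof}
Fix $\omega'\in(\omega,\kappa)$. For large $n$,
\begin{equation}\label{e:ratio}
\gamma_{n-1}\le\gamma_n(1+\omega'\gamma_n).
\end{equation}
Hence $\gamma_i\le C\gamma_ne^{\omega'(t_n-t_i)}$ for all $i\le n$. As in \cite[Lemma 2.7]{CJXX}, it follows that
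\begin{equation}\label{e:sum}
e^{-\kappa t_n}+\sum_{i=1}^n\gamma_i^{1+s}e^{-\kappa(t_n-t_i)}\le C\gamma_n^s,\qquad 0\le s\le1 .
\end{equation}
Lemma \ref{l:weak} now gives $[p_n-p]\le C\gamma_n^\theta$.

Let $\fM$ be as in Lemma \ref{l:cons} and let $q\in C_b^\infty$ with $N^{\fM}(q)<\infty$. Put $\epsilon_q=N(q-p)+N(\cA q)$ and $e_n=p_n-q$. Then
\[
e_n=T_{\gamma_n}e_{n-1}+(T_{\gamma_n}q-q),\qquad [e_{n-1}]\le C(\gamma_n^\theta+\epsilon_q).
\]
Choose $n_0$ with $\gamma_{n_0}\le\gamma_*$. By Lemmas \ref{l:cons} and \ref{l:stab}, for $n>n_0$,
\[
\widehat N(e_n)\le(1-\kappa\gamma_n)\widehat N(e_{n-1})+C\gamma_n\big(\epsilon_q+(1+N^{\fM}(q))\gamma_n^\theta\big).
\]
Since $N(p)<\infty$ by Lemma \ref{l:eq}(i), we have $\widehat N(e_n)\le C(1+\epsilon_q)$ for $n\le n_0$. Iterating and using \eqref{e:sum}, we obtain
\[
N(p_n-p)\le C\big(\epsilon_q+(1+N^{\fM}(q))\gamma_n^\theta\big),
\]
where $C$ is independent of $q$ and $n$. For the first claim take $q=q_t$, with $e^{-(\kappa+\Lambda)t}=\gamma_n^\theta$. For the second take $q=p$ and use Lemma \ref{l:eq}(ii).
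\end{proof}

\subsection{Proof of Theorem \ref{t:tail}}
Since $p\ge cw$, every half-space $\{\langle u,y\rangle>R+1\}$ with $|u|=1$ has $\nu$-measure at least $c(1+R)^{-\alpha}$. So \eqref{e:tail} follows from Proposition \ref{p:main} with $N=\|\cdot\|_*$.

Let $E$ have a convex complement and put $R=\operatorname{dist}(0,E)$. Then $E\subset\{|y|\ge R\}$, and so $|\PP(Y_n\in E)-\nu(E)|\le C\gamma_n^\delta(1+R)^{-\alpha}$. Take a point of $E$ of norm at most $R+1$ and separate it from the complement by a hyperplane. This shows that $E$ contains one of the half-spaces above, and \eqref{e:convex} follows. \qed

\subsection{Proof of Theorem \ref{t:all}}
If $\chi<0$, the norm $\|\cdot\|_w$ is admissible. Lemma \ref{l:eq} gives $p\asymp w$, and Proposition \ref{p:main} gives $\cE_n\le C\|p_n-p\|_w\le C\gamma_n^\delta$.

If $\chi\ge0$, the open sets $E_l=\{p>lw\}$, $l\ge1$, are nonempty by Lemma \ref{l:nec}. They satisfy $\PP(Y_n\in E_l)\le l^{-1}\|p_n\|_w\,\nu(E_l)$. Let $l\to\infty$. \qed

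\subsection{Proof of Theorem \ref{t:sharp}}
In view of Lemma \ref{l:weight}(i) and Proposition \ref{p:main}, only (ii) remains. Take $N=\|\cdot\|_w$, and write $e_n=p_n-p$ and $\gamma=\gamma_n$.

We first localise the error of one step. The definition of $N^{\fA}$ gives $\jp y(|\nabla q|+|\nabla^2q|)\le CN^{\fA}(q)w$. By Lemma \ref{l:eq}(i), for every $t\ge0$,
\[
|\nabla p|+|\nabla^2p|\le C\big(e^{-\kappa t}+e^{\Lambda t}\jp y^{-1}\big)w .
\]
Optimising in $t$ bounds the left side by $C\jp y^{-\varepsilon}w$, where $\varepsilon=\kappa/(\kappa+\Lambda)$. The derivatives of $\det\nabla F_\gamma$ are $O(\jp y^{-1})$, so $|\nabla^2(F_\gamma)_\#p|$ obeys the same bound. Now use the decomposition \eqref{e:dec} in the proof of Lemma \ref{l:cons}, with $f=p$. Its first two terms are $O(\gamma^2w)$ and its last term is given by \eqref{e:RP}. Therefore
\begin{equation}\label{e:loc}
|T_\gamma p-p|\le C\gamma\big(\gamma+\gamma^\theta\jp y^{-\varepsilon}\big)w .
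\end{equation}

Next write $T_\gamma=T^0+T^1$, where
\[
T^0f(y)=\int_{|z|\le|y|/2}g_\gamma(z)\,((F_\gamma)_\#f)(y-z)\dif z .
\]
Let $v$ be $v_{1,0}$ or $v_{1,\varepsilon}$ from Lemma \ref{l:weight}. For small $\gamma$ we have $(F_\gamma)_\#v\le(1-3\kappa\gamma)v$ outside a fixed ball. By symmetry, \eqref{e:g} and $|\nabla^2v|\le C\jp y^{-2}v$,
\[
\int_{|z|\le|y|/2}g_\gamma(z)v(y-z)\dif z\le(1+C\gamma|y|^{-\alpha})v(y).
\]
Hence there is $R_0$ such that
\begin{equation}\label{e:T0}
T^0v(y)\le(1-2\kappa\gamma)v(y)\qquad\text{for }|y|\ge R_0\text{ and small }\gamma .
\end{equation}

The function $f=(F_\gamma)_\#e_{n-1}$ has integral zero, and $\int|u||f(u)|\dif u\le C\gamma^\theta$ by part (i). Enlarge $R_0$ so that $g_\gamma(z)=\gamma j(z)$ for $|z|>R_0/2$. For $|y|\ge R_0$,
\[
T^1e_{n-1}(y)=\gamma\int\big(j(y-u)1_{\{|y-u|>|y|/2\}}-j(y)\big)f(u)\dif u .
\]
The bracket is at most $Cw(y)|u|/|y|$ in absolute value. This follows from the mean value theorem if $|u|\le|y|/4$, and from the bound $Cw(y)$ otherwise. Thus
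\begin{equation}\label{e:T1}
|T^1e_{n-1}(y)|\le C\gamma^{1+\theta}\jp y^{-1}w(y),\qquad|y|\ge R_0 .
\end{equation}

Put $u_n=\gamma_nv_{1,0}+\gamma_n^\theta v_{1,\varepsilon}$. Fix $n_1$ beyond which \eqref{e:ratio} and \eqref{e:T0} hold. We claim that $|e_n|\le C_1u_n$ for a large constant $C_1$. By part (i), this is true if $n\le n_1$ or $|y|\le R_0$. For $n>n_1$ and $|y|>R_0$, the induction hypothesis and \eqref{e:loc}--\eqref{e:T1} give
\[
|e_n|\le C_1(1-2\kappa\gamma_n)(1+\kappa\gamma_n)u_n+C\gamma_nu_n\le C_1u_n
\]
as soon as $C_1\ge C/\kappa$. Dividing by $p\ge cw$ proves \eqref{e:far}. \qed

\section{Proof of the Auxiliary Lemmas in Section \ref{s:proof}}\label{s:lemmas}

\subsection{Proof of Lemma \ref{l:cons}}
Say that a vector field $a$ is \emph{of type $\fM$} if $a=a_0+\sum_ic_iM_iy$ with $a_0,c_i\in\cS^0$. In that case
\begin{equation}\label{e:type}
D_af=\sum_ic_iV_if+D_{a_0}f+cf,\qquad c=\sum_iM_iy\cdot\nabla c_i\in\cS^0 .
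\end{equation}
The commutator of $V_i$ with a partial derivative is a derivative with constant coefficients, and $M_iy\cdot\nabla$ preserves $\cS^0$. Hence
\begin{equation}\label{e:Da}
N_2(D_af)+N(D_a^2f)\le CN^{\fM}(f).
\end{equation}
Every $a\in\cS^1$ is of type $\fA$, since $a=a\jp y^{-2}+\sum_l(a\,y_l\jp y^{-2})\,y_l$.

Put $f_s=(F_s)_\#f$ and $a_s=(I+s\nabla b)^{-1}b$ for $0\le s\le\bar\gamma$. For a test function $h$ we have $\partial_s(h\circ F_s)=a_s\cdot\nabla(h\circ F_s)$. Therefore
\begin{equation}\label{e:fs}
\partial_sf_s=-(F_s)_\#D_{a_s}f,\qquad \partial_s^2f_s=(F_s)_\#\big(D_{a_s}^2f-D_{\partial_sa_s}f\big).
\end{equation}
The fields $a_s$ and $\partial_sa_s$ lie in $\cS^1$ uniformly in $s$. If $b$ is asymptotically linear, then $\nabla b+H\in\cS^{-1}$. The two fields then differ by elements of $\cS^0$ from $-(I-sH)^{-1}Hy$ and $-(I-sH)^{-2}H^2y$, and both matrices belong to $\fH$. So in either case the fields are of type $\fM$, uniformly in $s$.

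By \eqref{e:N}, $(F_s)_\#$ is bounded for every $N_m$. Hence \eqref{e:Da} and \eqref{e:fs} give
\[
N_4(f_s)+N_2(\partial_sf_s)+N(\partial_s^2f_s)\le CN^{\fM}(f).
\]
With $\cR_\gamma u=g_\gamma*u-u-\gamma\cJ u$, we have
\begin{equation}\label{e:dec}
T_\gamma f-f-\gamma\cA f=(f_\gamma-f+\gamma D_bf)+\gamma\cJ(f_\gamma-f)+\cR_\gamma f_\gamma .
\end{equation}
The first two terms have norm at most $C\gamma^2N^{\fM}(f)$, by Taylor's formula in $s$ and \eqref{e:NJ}. For (S), $\cR_\gamma u=\int_0^\gamma(\gamma-s)\,g_s*\cJ^2u\dif s$, whose norm is at most $C\gamma^2N_4(u)$. For (P),
\begin{equation}\label{e:RP}
\cR_\gamma u=-\frac\gamma2\int_{|A^{-1}z|\le\gamma^{1/\alpha}/\beta}\Delta_zu\,j(z)\dif z ,
\end{equation}
whose norm is at most $C\gamma^{2/\alpha}N_2(u)$. \qed

\subsection{Proof of Lemma \ref{l:weight}}
(i) Let $d=1$. For large $|y|$ we have $|b(y)|\asymp|y|$, $|\Phi_{-t}y|\ge e^{c_0t/2}|y|$ and $\mu=-b\,(\log|bw|)'$. Hence
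\[
J_t(y)=\frac{|bw|(\Phi_{-t}y)}{|bw|(y)}\le Ce^{-\alpha c_0t/2},
\]
and $\chi<0$.

If $b$ is asymptotically linear, then $\dv b\to-\tr H$ at infinity. Also $\Phi_{-t}y-e^{tH}y$ is bounded in $y$ for fixed $t$. By \eqref{e:J}, $e^{\sigma(t)}=e^{t\tr H}\|e^{-tH}\|_{\rm op}^{d+\alpha}$. The spectral radius formula gives the value of $\chi$.

(ii) Choose $T$ with $\sigma(T)<0$, take $\kappa\le-\sigma(T)/(4T)$, and set
\[
\varphi(y)=\int_0^T(1-s/T)\,\mu(\Phi_{-s}y)\dif s .
\]
Differentiating the equation of the flow and applying Gronwall's lemma shows that $\Phi_{-s}\in\cS^1$ and $\jp{\Phi_{-s}y}\asymp\jp y$, uniformly for $s\le T$. Thus $\varphi\in\cS^0$. Since $b\cdot\nabla(\mu\circ\Phi_{-s})=-\partial_s(\mu\circ\Phi_{-s})$, an integration by parts gives $\mu-b\cdot\nabla\varphi=T^{-1}\log J_T$. For large $|y|$ we have $\langle b(y),y\rangle\le0$, and so
\[
\frac{-D_bv}v=-\dv b-b\cdot\nabla\varphi+(d+\alpha+\varepsilon)\frac{\langle b,y\rangle}{\ell^2+|y|^2}\le\frac{\log J_T}T+o(1),\qquad|y|\to\infty .
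\]
This is the first claim. The second follows from \eqref{e:fs}, because $|\nabla^lv|\le C\jp y^{-l}v$ and $v\circ F_s^{-1}\asymp v$. \qed

\subsection{Proof of Lemma \ref{l:stab}}
For each norm we first obtain a contraction outside a ball. We then remove the contribution of the ball.

\emph{Step 1: the norm $\|\cdot\|_*$.} For $R\ge1$ put
\[
h_R(y)=\sqrt{R^2+|y|^2}-R,\qquad G_R=\jp y+R^{\alpha-1}h_R,\qquad \widehat N(f)=\sup_{R\ge1}\int G_R|f|\dif y .
\]
We have $G_R\ge1$ everywhere and $G_R\ge cR^\alpha$ on $\{|y|\ge R\}$, so $\|f\|_*\le C\widehat N(f)$. The radial derivative of $h_R$ at radius $r$ is at most $\min\{1,r/R\}$. Since $1<\alpha<2$,
\[
R^{\alpha-1}\int h_R|f|\dif y\le R^{\alpha-1}\|f\|_*\int_0^\infty\min\{1,r/R\}\,r^{-\alpha}\dif r\le C\|f\|_* .
\]
So the two norms are equivalent.

Write $\varrho=\sqrt{R^2+|y|^2}$. Then $\nabla h_R=y/\varrho$, $\|\nabla^2h_R\|_{\rm op}\le1/\varrho$ and $h_R\le|y|^2/\varrho$. For small $\gamma$, the function $\varrho$ varies by at most a factor $2$ between $y$ and $F_\gamma y$. Dissipativity therefore gives
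\[
h_R(F_\gamma y)\le h_R(y)+\frac{\gamma(C-c|y|^2)+C\gamma^2\jp y^2}{\varrho}\le(1-2\kappa\gamma)h_R(y)+\frac{C\gamma}R .
\]
Moreover $|\Delta_zh_R|\le\min\{|z|^2/R,2|z|\}$, so \eqref{e:g} gives $g_\gamma*h_R-h_R\le C\gamma R^{1-\alpha}$. Recall that $\jp y=1+h_1\le G_R$. We conclude that there are a ball $B$ and a constant $C_1$, independent of $R$ and of small $\gamma$, with
\begin{equation}\label{e:LyG}
Q_\gamma G_R\le(1-2\kappa\gamma)G_R+C_1\gamma\le(1-\kappa\gamma)G_R+C_1\gamma1_B .
\end{equation}

\emph{Step 2: the norm $\|\cdot\|_w$, with $\chi<0$.} Let $v=v_{\ell,0}$ and $\widehat N(f)=\esssup|f|/v$. By \eqref{e:g},
\[
g_\gamma*v-v\le\gamma I_v,\qquad I_v(y)=C\int|\Delta_zv(y)|\,|z|^{-d-\alpha}\dif z .
\]
As in \eqref{e:NJ}, $I_v\le C_\ell w$. For $|y|\ge2$, the region $|z|\le|y|/2$ contributes at most $C_\ell|y|^{-\alpha}w(y)$ to $I_v(y)$. The remaining region contributes at most $C_\ell|y|^{-\alpha}w(y)+Cw(y)\int v$, with $C$ independent of $\ell$.

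Now $\int v\le C\ell^{-\alpha}$ and $\liminf_{|y|\to\infty}v/w\ge e^{-\|\varphi\|_\infty}$. So we can fix $\ell$ such that $\limsup_{|y|\to\infty}I_v/v\le\kappa$. By Lemma \ref{l:weight}(ii), and by \eqref{e:NJ} applied to $D_bv\in\cD$, there are a ball $B$ and a constant $C_1$ such that for small $\gamma$,
\begin{equation}\label{e:Lyv}
T_\gamma v\le v+\gamma(I_v-D_bv)+C\gamma^2v\le(1-\kappa\gamma)v+C_1\gamma1_B .
\end{equation}

\emph{Step 3: splitting.} In either case, let $B'$ be a ball containing the unit neighbourhood of $B$ and all the sets $F_\gamma(B)$. Take $\eta\in C_c^\infty$ with $0\le\eta\le1$ and $\eta=1$ on $B'$. Take $\psi\in C_c^\infty(\{0<|z|<1\})$ with $0\le\psi\le c|z|^{-d-\alpha}$, where $c$ is the constant in \eqref{e:g}. Since $|z|^{-d-\alpha}$ is not integrable at the origin, $\int\psi$ can be made as large as we wish. Once $\psi$ is fixed, $\gamma\psi\le g_\gamma$ for small $\gamma$. Put
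\[
K_\gamma f(y)=\int\psi(y-F_\gamma u)\,\eta(F_\gamma u)\,f(u)\dif u,\qquad S_\gamma=T_\gamma-\gamma K_\gamma .
\]
Then $S_\gamma$ has a nonnegative integral kernel $S_\gamma(u,y)$. The function $K_\gamma f$ is supported in a fixed ball and is bounded by $C[f]$. So $\widehat N(K_\gamma f)\le C[f]$, and it remains to show that $\widehat N(S_\gamma f)\le(1-\kappa\gamma)\widehat N(f)$.

In the case of Step 1, choose $\int\psi\ge C_1$. Since $G_R\ge1$, \eqref{e:LyG} gives
\[
\int S_\gamma(u,y)G_R(y)\dif y\le Q_\gamma G_R(u)-\gamma C_1\eta(F_\gamma u)\le(1-\kappa\gamma)G_R(u).
\]
In the case of Step 2, $(F_\gamma)_\#v\ge c_1>0$ on $B'$, uniformly in $\gamma$. Choose $\int\psi\ge C_1/c_1$. Then $K_\gamma v\ge C_11_B$, and \eqref{e:Lyv} gives $S_\gamma v\le(1-\kappa\gamma)v$. In both cases the required bound follows from $|S_\gamma f|\le S_\gamma|f|$. \qed

\subsection{Proof of Lemma \ref{l:weak}}
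We use the following known facts. They hold for drifts which have bounded first and second derivatives and are dissipative as in Assumption \ref{a:b}. The measure $\nu$ has a finite first moment, and for Lipschitz $h$,
\begin{equation}\label{e:known}
\|\nabla P_th\|_\infty\le Ce^{-\kappa t}\|\nabla h\|_\infty,\qquad \|\nabla^2P_1h\|_\infty\le C\|\nabla h\|_\infty .
\end{equation}
See \cite{LW} and \cite[Lemmas 2.1, 2.5 and 2.6]{CJXX}, or \cite[(2.12) and Lemma 2.7]{CXZZ}. The first claim of the lemma follows. We also get $\|\nabla P_th\|_\infty+\|\nabla^2P_th\|_\infty\le Ce^{-\kappa t}$, from \eqref{e:known} if $t\ge1$ and by differentiating the stochastic flow if $t\le1$.

Next we show that, if $|\nabla u|,|\nabla^2u|\le1$,
\begin{equation}\label{e:one}
|P_\gamma u(y)-Q_\gamma u(y)|\le C\gamma^{1+\theta}\jp y .
\end{equation}
For (P) this is \cite[Lemma 2.4]{CJXX}. For (S), start $X$ at $y$ and put
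\[
Y=F_\gamma y+AZ_\gamma,\qquad Z^*=\sup_{s\le\gamma}|AZ_s|,\qquad \Theta=X_\gamma-Y=\int_0^\gamma(b(X_s)-b(y))\dif s .
\]
Gronwall's lemma gives $|\Theta|\le C\gamma(\gamma\jp y+Z^*)$. It\^o's formula for $b(X_s)$ gives $|\E\Theta|\le C\gamma^2\jp y$. Treating the cases $Z^*\le\gamma\jp y$ and $Z^*>\gamma\jp y$ separately, we obtain
\begin{align*}
|u(X_\gamma)-u(Y)-\nabla u(F_\gamma y)\cdot\Theta|&\le C|\Theta|\min\{1,Z^*+|\Theta|\}\\
&\le C\gamma^2\jp y+C\gamma\min\{Z^*,(Z^*)^2\}.
\end{align*}
L\'evy's maximal inequality gives $\PP(Z^*>r)\le C\gamma r^{-\alpha}$. As $1<\alpha<2$, the last minimum has expectation at most $C\gamma$. This proves \eqref{e:one}.

Finally, \eqref{e:LyG} with $R=1$ yields $\sup_i\E\jp{Y_i}\le C\jp x$, each step above $\gamma_*$ costing a bounded factor. The second claim follows from
\[
\E h(Y_n)-P_{t_n}h(x)=\sum_{i=1}^n\E\big[(Q_{\gamma_i}-P_{\gamma_i})P_{t_n-t_i}h(Y_{i-1})\big].
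\]
\qed

\subsection{Proof of Lemma \ref{l:eq}}
We use \cite[Theorem 1.1]{MZ}. For any Lipschitz drift and $0<t\le1$, equation \eqref{e:SDE} has a transition density $\pi_t$ with
\begin{equation}\label{e:MZ}
\pi_t(x,y)\asymp t\,(t^{1/\alpha}+|\Phi_tx-y|)^{-d-\alpha},\qquad|\nabla_x\pi_t(x,y)|\le Ct^{-1/\alpha}\pi_t(x,y).
\end{equation}
(The theorem is stated with the flow of a mollified drift, which stays within $Ct^{1/\alpha}$ of $\Phi_t$.) In particular $p=\int\pi_1(x,\cdot)\,\nu(\mathrm{d}x)\ge cw$.

\emph{Step 1: smoothing.} Let $\widehat X^y$ solve \eqref{e:SDE} with drift $-b$ and starting point $y$, and let $\widehat P_t$ be its semigroup. Put
\begin{equation}\label{e:FK}
U_tf(y)=\E\Big[f(\widehat X_t^y)\exp\Big(-\int_0^t\dv b(\widehat X_s^y)\dif s\Big)\Big].
\end{equation}
Then $\int hU_tf=\int fP_th$. Indeed, for a fixed noise path, $x\mapsto X_t$ is a diffeomorphism. Its inverse solves the equation with drift $-b$ and noise $(Z_{t-s}-Z_t)_{s\le t}$, which is distributed as $Z$. The exponential is its Jacobian, by Liouville's formula.

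Apply \eqref{e:MZ} to the drift $-b$ and use \eqref{e:N}. For both norms, admissible or not, we get
\begin{equation}\label{e:hatP}
N(\widehat P_tf)+t^{1/\alpha}N(|\nabla\widehat P_tf|)\le CN(f),\qquad 0<t\le1 .
\end{equation}
The derivatives of $y\mapsto\widehat X_t^y$ have deterministic bounds for $t\le1$. So we may differentiate \eqref{e:FK} and use the semigroup property to obtain
\begin{equation}\label{e:grow}
N_m(U_tf)\le C_me^{C_mt}N_m(f),\qquad f\in\cD .
\end{equation}
Thus $U_t\cD\subset\cD$, and $u_t=U_tf$ solves $\partial_tu=\cA u$.

A spatial derivative $v$ of $u$ of order at most $m$ solves $\partial_tv=\cJ v-b\cdot\nabla v+r$, with $N(r_t)\le CN_m(u_t)$. So $v_t=\widehat P_tv_0+\int_0^t\widehat P_{t-s}r_s\dif s$. As $\alpha>1$, \eqref{e:hatP} gives $N_{m+1}(U_tf)\le Ct^{-1/\alpha}N_m(f)$ for $t\le1$. By iteration,
\begin{equation}\label{e:smooth}
N_m(U_1f)\le C_mN(f),\qquad f\in\cD .
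\end{equation}
This step has used only the boundedness of the derivatives of $b$.

\emph{Step 2: decay.} Let $N$ be admissible and let $f\in\cD$ with $\int f=0$. Consider (S) with the constant step $\gamma=t/n\le\gamma_*$. Integrating Lemma \ref{l:weak} against $f$ gives
\[
[T_\gamma^if]\le C(e^{-\kappa i\gamma}+\gamma)N(f),\qquad [T_\gamma^nf-U_tf]\le C\gamma N(f).
\]
Lemma \ref{l:stab} then gives $N(T_\gamma^nf)\le C(e^{-\kappa t/2}+\gamma)N(f)$. Let $n\to\infty$, use lower semicontinuity, and rename $\kappa/2$ as $\kappa$. With \eqref{e:grow} and \eqref{e:smooth}, this yields
\begin{equation}\label{e:decay}
N_m(U_tf)\le C_me^{-\kappa t}N_m(f),\qquad f\in\cD,\quad\int f=0 .
\end{equation}

Fix a probability density $q_0\in C_c^\infty$ and put $q_t=U_tq_0$. Then $\partial_tq_t=\cA q_t=U_t\cA q_0$, and $\cA q_0\in\cD$ has integral zero. So $N_m(\cA q_t)\le C_me^{-\kappa t}$, and $q_t$ converges at this rate in every $N_m$. By Lemma \ref{l:weak} the limit is $p$. Taking $N=\|\cdot\|_*$ shows that all derivatives of $p$ are integrable. Hence $p\in C_b^\infty$, the derivatives of $q_t$ converge uniformly, and $\cA p=0$.

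\emph{Step 3: commutators.} With $[a,a']=a\cdot\nabla a'-a'\cdot\nabla a$, we have on $\cD$
\begin{equation}\label{e:comm}
[D_a,D_{a'}]=D_{[a,a']},\qquad [V_M,\cJ_k]=\cJ_{V_Mk}.
\end{equation}
The first identity is a direct computation. The second is the derivative at $s=0$ of the identity $\Psi_\#\cJ_kf=\cJ_{\Psi_\#k}\Psi_\#f$, with $\Psi=e^{-sM}$. Note that $V_Mk$ is again a kernel.

Let $\cB_0$ be the linear span of the operators $\cJ_k$ and $D_a$ with $a\in\cS^0$. Let $\cB$ be spanned by $\cB_0$ and the multiplications by functions in $\cS^0$. By \eqref{e:comm}, both classes are preserved by $[V_M,\cdot\,]$. Every $W\in\cB$ satisfies $N_m(Wf)\le CN_{m+2}(f)$. If $W\in\cB_0$ and $f\in\cD$, then $\int Wf=0$.

Take $\fM=\fA$. Since $[M_iy,b]\in\cS^1$, \eqref{e:type} and \eqref{e:comm} give
\begin{equation}\label{e:VA}
[V_i,\cA]=\sum_lc_{il}V_l+W_i,\qquad c_{il}\in\cS^0,\quad W_i\in\cB .
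\end{equation}
So the vector $v_t=(V_iq_t)_i$ solves $\partial_tv=\cA v+cv+r$, where $c=(c_{il})$ and $r_t=(W_iq_t)_i$. Since $\jp yw$ is bounded, $v$ and its spatial derivatives are bounded on bounded time intervals. The Feynman--Kac formula therefore gives
\begin{equation}\label{e:Volt}
v_t=U_tv_0+\int_0^tU_{t-s}(cv_s+r_s)\dif s .
\end{equation}
Iterate this equation. The remainder tends to zero uniformly, because $v$ is bounded. Estimating the resulting series term by term with \eqref{e:grow} gives $N_m(v_t)\le C_me^{C_mt}$, for all $m$ and both norms. In particular $v_t\in\cD$.

We may now apply $V_l$ to the equation for $v$. The vector $(V_lV_iq_t)_{l,i}$ solves a system of the same form. Its source is a sum of operators of $\cB$ applied to $q_t$ and to the components of $v_t$. The same argument bounds its norm by $Ce^{Ct}$. This proves (i).

\emph{Step 4: proof of {\rm(ii)}.} Let $b$ be asymptotically linear and take $\fM=\fH$. Each $M_i$ commutes with $H$, so $[M_iy,b]=[M_iy,b+Hy]\in\cS^0$. Hence \eqref{e:VA} holds with $c_{il}=0$ and $W_i\in\cB_0$. The initial data and the sources of both systems in Step 3 then lie in $\cD$ and have integral zero. We can therefore use \eqref{e:decay} in \eqref{e:Volt}. Starting from $\sup_tN_m(q_t)<\infty$, we obtain first $\sup_tN_m(V_iq_t)<\infty$ for all $m$, and then $\sup_tN(V_lV_iq_t)<\infty$. Letting $t\to\infty$ gives $N^{\fH}(p)<\infty$.

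Let $d=1$ and $Vf=(yf)'$. Here $\chi<0$, so $p\in\cD$ by Step 2. As $|b(y)|\asymp|y|$ at infinity, we can write $y=c(y)b(y)+a(y)$ with $c\in\cS^0$ and $a\in C_c^\infty$. From $D_bp=\cJ p$ we get
\[
Vp=c\,\cJ p+c'b\,p+D_ap\in\cD .
\]
Applying $V$ once more and using \eqref{e:comm} gives $V^2p\in\cD$. \qed

\subsection{Proof of Lemma \ref{l:nec}}
Fix $T>0$. Choose $\ell$ so large that $j_\ell=j1_{\{|z|>\ell\}}$ has mass $\lambda\le1/T$. Write $AZ=Z'+Z''$, where $Z''$ is the compound Poisson process of the jumps larger than $\ell$. Define $U_t'$ by \eqref{e:FK}, with the noise $Z'$ in place of $AZ$. Start $X$ from $\nu$ and decompose according to the last jump of $Z''$ in $[0,T]$. The compensation formula gives
\begin{equation}\label{e:last}
p\ge\int_0^Te^{-\lambda t}\,U_t'(j_\ell*p)\dif t .
\end{equation}
Both sides are continuous, so this holds everywhere.

By Fatou's lemma, $\liminf_{|y|\to\infty}(j_\ell*p)/w\ge c_1:=\inf_z|z|^{d+\alpha}j(z)$. Choose $K_0$ such that $\sup_{s\le T}|Z_s'|\le K_0$ with probability at least $1/2$. On this event, the process in the definition of $U'$ stays within $K_0e^{LT}$ of $\Phi_{-s}y$ for $s\le T$. The gradients of $\log w$ and $\dv b$ vanish at infinity. So by \eqref{e:J}, uniformly in $t\le T$,
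\[
U_t'(j_\ell*p)(y)\ge\big(c_1/2-o(1)\big)\,w(y)J_t(y),\qquad|y|\to\infty .
\]
Put $I(y)=\int_0^TJ_t(y)\dif t$. Then \eqref{e:last} gives $\limsup_{|y|\to\infty}I(y)\le C_2:=2e\|p\|_w/c_1$. The constant $C_2$ does not depend on $T$.

From $\partial_tJ_t\le\|\mu\|_\infty J_t$ we get $J_t\le1+\|\mu\|_\infty I$ for $t\le T$. Integrating the identity $J_T(y)=J_t(y)J_{T-t}(\Phi_{-t}y)$ over $t\in[0,T]$, we find
\[
TJ_T(y)\le I(y)\Big(1+\|\mu\|_\infty\sup_{t\le T}I(\Phi_{-t}y)\Big).
\]
Hence $Te^{\sigma(T)}\le C_2(1+\|\mu\|_\infty C_2)$. For large $T$ this gives $\sigma(T)<0$, and so $\chi<0$. \qed

\appendix
\section{Lower bounds}\label{s:app}

In this appendix $A=I$, $x=0$, and Assumption \ref{a:step} holds. We begin with the Ornstein--Uhlenbeck drift $b(y)=-Hy$, where $H$ is symmetric and positive definite. Then
\[
Y_n=\sum_{i=1}^n\gamma_i^{1/\alpha}\Pi_i\xi_i,\qquad \Pi_i=\prod_{l=i+1}^n(I-\gamma_lH).
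\]
Tail measures of independent regularly varying vectors add up, and the tail measure of a stable law is its L\'evy measure \cite{Re}. So, if $E$ is bounded away from $0$ and its boundary has Lebesgue measure zero, then as $R\to\infty$,
\begin{equation}\label{e:rv}
R^\alpha\PP(Y_n\in RE)\to\int_E\sum_{i=1}^n\gamma_i(\Pi_i)_\#j,\qquad R^\alpha\PP(X_t\in RE)\to\int_E\int_0^t(e^{-sH})_\#j\dif s .
\end{equation}
The second limit also holds for $\nu$, with $t=\infty$.

\begin{lemma}\label{l:OU}
Let $b(y)=-y$ and $\omega<1$. For both schemes and all large $n$,
\[
\lim_{R\to\infty}\frac{\PP(|Y_n|>R)}{\nu(|y|>R)}-1\asymp\gamma_n .
\]
For {\rm(P)} we also have $\int|p_n-p|\dif y\ge c\gamma_n^{(2-\alpha)/\alpha}$ for large $n$.
\end{lemma}

\begin{proof}
Here the $\Pi_i$ are scalars. By \eqref{e:rv}, the limit of the ratio is $\alpha s_n$, where $s_n=\sum_i\gamma_i\Pi_i^\alpha$. Telescoping gives
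\[
\alpha s_n-1=\sum_{i=1}^n\big((1-\gamma_i)^\alpha-1+\alpha\gamma_i\big)\Pi_i^\alpha-\Pi_0^\alpha .
\]
The bracket is comparable to $\gamma_i^2$. By \eqref{e:sum} with $\kappa=1$, the sum is $O(\gamma_n)$ and $\Pi_0^\alpha=O(\gamma_n^\alpha)$. The sum is also at least $c\gamma_ns_n$. This proves the first claim.

The second claim follows from the computation in \cite[Lemma A.1]{CJXX}, which we recall. For $|u|=1$ and $a\downarrow0$,
\[
\E e^{ia\langle u,\xi_1\rangle}=1-a^\alpha+d_\alpha\int_{|z|\le1/\beta}\frac{1-\cos(a\langle u,z\rangle)}{|z|^{d+\alpha}}\dif z=\exp\big(-a^\alpha+(c+o(1))a^2\big),
\]
with $c>0$. The numbers $a_i=\gamma_i^{1/\alpha}\Pi_i$ satisfy $\max_ia_i\to0$ as $n\to\infty$, and $\sum_ia_i^2\ge\frac12\gamma_n^\theta(1-\Pi_0^2)$. Since $s_n=1/\alpha+o(\gamma_n^\theta)$, we get $\E e^{i\langle u,Y_n\rangle}\ge e^{-1/\alpha}(1+c\gamma_n^\theta)$ for large $n$. The characteristic function of $\nu$ at $u$ is $e^{-1/\alpha}$, and the claim follows.
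\end{proof}

\begin{lemma}\label{l:super}
Let $b(y)=-Hy$ as above, with $\chi>0$. For both schemes,
\[
\sup_E\frac{\PP(Y_n\in E)}{\PP(X_{t_n}\in E)}\ge\chi\gamma_1e^{-\chi\gamma_1}\exp\Big(\frac{\chi\lambda_H}2\sum_{l=2}^n\gamma_l^2\Big).
\]
In particular the left side tends to infinity when $\sum_l\gamma_l^2=\infty$.
\end{lemma}

\begin{proof}
Let $u$ be a unit eigenvector for $\lambda=\lambda_H$. Then $(e^{-sH})_\#j(u)=e^{\chi s}j(u)$ and $(\Pi_1)_\#j(u)=j(u)\prod_{l=2}^nm(\gamma_l)$, where $m(\gamma)=(1-\gamma\lambda)^{d+\alpha}/\det(I-\gamma H)$. Since $\tr H^k\ge\lambda^{k-1}\tr H$,
\[
\log m(\gamma)=\sum_{k\ge1}\frac{\gamma^k}k\big(\tr H^k-(d+\alpha)\lambda^k\big)\ge\chi\gamma+\frac{\chi\lambda}2\gamma^2 .
\]
Apply \eqref{e:rv} to balls shrinking to $u$, keep only the term $i=1$, and use $\int_0^{t_n}e^{\chi s}\dif s\le e^{\chi t_n}/\chi$.
\end{proof}

The last drift is strictly contractive and has bounded derivatives of all orders, but it is not in $\cS^1$.

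\begin{lemma}\label{l:sin}
Let $d=1$ and $b(y)=-y-\frac12\sin y$. For both schemes, $\cE_n$ does not tend to zero.
\end{lemma}

\begin{proof}
Suppose that $\cE_n\to0$. Then $p\le2p_n\le Cw$ for some $n$, and $p\ge cw$ by \eqref{e:MZ}. Applying \eqref{e:smooth} to mollifications of $p$ shows that $p=U_1p\in\cD$. The stationary equation $bp'=\cJ p-b'p$ then gives
\begin{equation}\label{e:flat}
p'(y)=O(w(y)/|y|).
\end{equation}

Put $y_i=y\prod_{l\le i}(1-\gamma_l)$. By Dirichlet's simultaneous approximation theorem, there is a sequence of values $y\to+\infty$ along which $y_i\to0$ modulo $2\pi$ for every $i$. We claim that along this sequence $p_i(y_i+\cdot)/j(y_i)$ converges locally uniformly to the bounded continuous function $u_i$ defined by
\begin{equation}\label{e:ui}
u_1=\gamma_1,\qquad u_i=(1-\gamma_i)^{1+\alpha}\,T_{\gamma_i}u_{i-1}+\gamma_i .
\end{equation}
For $i=1$ this holds because $g_\gamma\sim\gamma j$ at infinity. For the induction step, note that $F_{\gamma_i}(y_{i-1}+\cdot)-y_i\to F_{\gamma_i}$ in $C^1$, and that $j(y_{i-1})/j(y_i)=(1-\gamma_i)^{1+\alpha}$. Split the convolution defining $p_i$ according to whether the innovation has modulus at most $y_i/2$. Since $\|p_{i-1}\|_w<\infty$, dominated convergence applies to both parts, and they give the two terms of \eqref{e:ui}.

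By \eqref{e:flat}, every subsequential limit of $p(y_i+\cdot)/j(y_i)$ is constant. So there are numbers $c_i\asymp1$ with $\|u_i-c_i\|_\infty\le C\cE_i\to0$. Take $h\in C_c^\infty$ with $\int h=0$ and $\int h(z)\cos z\dif z=1$. Then $\int hu_i\to0$.

On the other hand, $Q_\gamma h=h+\gamma(\cJ h+bh')+o(\gamma)$ in $L^1$. Also $\int\cJ h=0$ and $\int bh'=\frac12$. Hence \eqref{e:ui} gives
\[
\int h\,(u_i-u_{i-1})=\gamma_i\int\big(\cJ h+bh'-(1+\alpha)h\big)u_{i-1}+o(\gamma_i)=\gamma_i\big(c_{i-1}/2+o(1)\big).
\]
Since $\sum_i\gamma_i=\infty$, this forces $\int hu_i\to\infty$, a contradiction.
\end{proof}

\begin{thebibliography}{99}

\bibitem{CDSX} P. Chen, C.-S. Deng, R. L. Schilling and L. Xu, Approximation of the invariant measure of stable SDEs by an Euler--Maruyama scheme, \emph{Stochastic Process. Appl.} 163 (2023).

\bibitem{CJXX} P. Chen, X. Jin, Y. Xiao and L. Xu, Approximation of the invariant measure for stable SDE by the Euler--Maruyama scheme with decreasing step-sizes, arXiv:2310.05390.

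\bibitem{CXZZ} P. Chen, L. Xu, X. Zhang and X. Zhang, $W_{\bf d}$-convergence rate of EM schemes for invariant measures of supercritical stable SDEs, arXiv:2411.09949.

\bibitem{Da} R. Datko, Uniform asymptotic stability of evolutionary processes in a Banach space, \emph{SIAM J. Math. Anal.} 3 (1972).

\bibitem{FJM} M. Fitoussi, B. Jourdain and S. Menozzi, Weak well-posedness and weak discretization error for stable-driven SDEs with Lebesgue drift, arXiv:2405.08378.

\bibitem{FM} M. Fitoussi and S. Menozzi, Weak error on the densities for the Euler scheme of stable additive SDEs with H\"older drift, arXiv:2410.10250.

\bibitem{GMM} M. P. Gualdani, S. Mischler and C. Mouhot, Factorization of non-symmetric operators and exponential $H$-theorem, \emph{M\'em. Soc. Math. Fr.} 153 (2017).

\bibitem{HB} I. Hammani and C. Boyer, From global to tail convergence: dynamics of $\alpha$-stable score-based generative models, arXiv:2610.19773.

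\bibitem{KM} V. Konakov and S. Menozzi, Weak error for stable driven SDEs: expansion of the densities, \emph{J. Theoret. Probab.} 24 (2011).

\bibitem{La} L. Lafleche, Fractional Fokker--Planck equation with general confinement force, \emph{SIAM J. Math. Anal.} 52 (2020).

\bibitem{LLWW} X. Li, Q. Lei, Z. Wei and W. B. Wu, Exact tail laws for nonlinear SGD with infinite-variance gradients, arXiv:2610.23750.

\bibitem{LW} M. Liang and J. Wang, Gradient estimates and ergodicity for SDEs driven by multiplicative L\'evy noises via coupling, \emph{Stochastic Process. Appl.} 130 (2020).

\bibitem{MZ} S. Menozzi and X. Zhang, Heat kernel of supercritical nonlocal operators with unbounded drifts, \emph{J. \'Ec. polytech. Math.} 9 (2022); arXiv:2012.14775.

\bibitem{PP} G. Pag\`es and F. Panloup, Unadjusted Langevin algorithm with multiplicative noise: total variation and Wasserstein bounds, \emph{Ann. Appl. Probab.} 33 (2023).

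\bibitem{Re} S. I. Resnick, \emph{Heavy-Tail Phenomena: Probabilistic and Statistical Modeling}, Springer, 2007.

\bibitem{Tr} I. Tristani, Fractional Fokker--Planck equation, \emph{Commun. Math. Sci.} 13 (2015).

\bibitem{Wa} T. Watanabe, Asymptotic estimates of multi-dimensional stable densities and their applications, \emph{Trans. Amer. Math. Soc.} 359 (2007).

\end{thebibliography}

\end{document}
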